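# EUCLIDEAN SPANNING TREE STATISTICS FORCE FLATNESS AT MOST SCALES, IN ANY AMBIENT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dimension estimators based on the minimum spanning tree (MST) are justified by theorems that assume regular geometry and deduce the behaviour of the edge lengths. We prove a converse. Take any distribution on a separable Hilbert space and any real $d>1$. Multiply the MST edge lengths of $n$ samples by $n^{1/d}$, and average their law over a growing logarithmic range of sample sizes. Suppose the limiting law satisfies one explicit inequality at its short end and one at its long end. Then $d$ is an integer and, at most points and most scales in that range, the distribution is close to Lebesgue measure on a $d$-plane. The inequalities are also necessary, and they hold exactly when the law is that of the unit $d$-cube.

In a fixed Euclidean space, with integer $d\ge2$, the quantile-trimmed MST energies have the limits of the cube if and only if this flatness holds in probability as the scale tends to zero. There, a polynomial rate of convergence of the edge-length law further forces the distribution to be Hausdorff measure on a rectifiable set. These results characterize flatness with uniform density. With unrestricted densities, a fractal and a flat distribution can have the same limiting law.

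## 1 INTRODUCTION

Persistent homology dimension (PHDim) assigns a dimension to a point cloud from the growth of its MST. Applied to token embeddings, it has been used to compare human and generated texts (Tulchinskii et al., 2023). Its output is commonly read as the dimension of a manifold near which the embeddings lie. The calculation does not check that such a manifold exists, and fractals produce equally regular power laws (Schweinhart, 2020).

Anonymous (2026) refines PHDim by splitting the ordered MST edges into quantile bands. For a density bounded above and below on a convex polytope, that work proves that each normalized band energy converges to a constant. It then interprets differences between bands by contrast with a homogeneous Euclidean control. This raises the reverse question. *If a cloud agrees with the Euclidean control in every band, must it be locally Euclidean?*

A positive answer is not evident. A sorted list of edge lengths contains no angles and does not record which edges meet. The classical rigidity theorems for measures also fail in infinite dimension. They therefore cannot give guarantees that are uniform in the width of an embedding.

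We show that the answer is nevertheless positive for intrinsic dimension at least two, and at most scales when the ambient dimension is unrestricted. The necessary information lies in the energy constants, which a log–log regression discards as intercepts. The shortest edges bound the *average* mass of a small ball from above. The longest edges bound its *minimum* mass from below. For the Euclidean law these bounds coincide, so nearly all balls have the same mass. The next term of the long-edge tail counts isolated pairs of points, and it excludes the fractals with equal ball masses that exist in Hilbert space.

Our contributions are:

1. **Rigidity in any ambient dimension.** For $d>1$, two inequalities on the scale-averaged edge-length law are equivalent to integer dimension together with flatness, with uniform density, at most points and scales. No regularity of the distribution is assumed (Section 3).
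2. **An exact converse to trimmed dimension recovery.** In $\mathbb R^D$, for integer $d\ge2$, we characterize the distributions whose trimmed energies have the limits of the unit $d$-cube. Polynomial convergence of the edge-length law implies rectifiability (Section 4).
3. **Limits of the criterion.** Examples show that the second tail term, uniform density and, for rectifiability, some rate assumption cannot be omitted (Section 5).

## 2 RELATED WORK

**MST Limits and Dimension Estimation.** Steele (1988) and Penrose & Yukich (2003) prove laws of large numbers for MSTs of Euclidean densities. Costa & Hero (2004) treat manifolds, and Mordacq et al. (2026) apply the resulting estimator to learned representations. Schweinhart (2020) obtains the growth exponent for Ahlfors regular measures. Anonymous (2026) introduces the quantile-trimmed energies studied here. All these results pass from geometry to edge lengths.

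**Inverse Problems and the Manifold Hypothesis.** Solomon et al. (2022) recover a finite metric space from persistence diagrams of many labelled subsets. Bleher et al. (2026) study distributions of invariants of random subsets. Fefferman et al. (2016) test the manifold hypothesis in Hilbert space by fitting manifolds to the sample coordinates. Our input is a single distribution on the positive half-line: the pooled lengths of the degree-zero bars. We know of no earlier theorem that deduces flatness from it.

**Density and Flatness.** In $\mathbb R^D$, the almost-everywhere existence of a positive finite $d$-dimensional density forces $d$ to be an integer (Marstrand, 1964) and the measure to be rectifiable (Preiss, 1987). These are the closest precedents for our results. Both fail in Hilbert space, because of the embeddings of Schoenberg (1938).

We borrow three ideas. Expanding radial kernel integrals comes from Kowalski & Preiss (1987) and Preiss (1987). Choosing a random point and a logarithmically uniform scale comes from tangent measure distributions (Mörters & Preiss, 1998). The dominance of isolated points in dense continuum percolation is due to Penrose (1991), and the asymptotics of small clusters to Alexander (1993). The new steps are to extract equal ball masses from unlabelled edge lengths, and to replace finite ambient dimension by a bound on isolated pairs.

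## 3 FROM EDGE LENGTHS TO FLATNESS

### 3.1 The edge-length law

Let $\mu$ be a probability measure on a separable real Hilbert space $H$. Fix a real $d>1$ and put $\omega=\pi^{d/2}/\Gamma(1+d/2)$. Balls $B(x,r)$ are closed. Let $\ell_{(1)}\le\dots\le\ell_{(n-1)}$ be the MST edge lengths of an independent sample $X_n$ of size $n$. Define

$$K_{\mu,n}(t)=\frac1n\Big(1+\mathbb E\,\#\{i:\ n\,\ell_{(i)}^{\,d}>t\}\Big),\qquad t>0. \tag{1}$$

By Kruskal's algorithm, this is the expected number of components per point when pairs at distance at most $(t/n)^{1/d}$ are joined.

For integer $d$ there is a Euclidean reference law. Add the origin to a Poisson process of intensity $t$ on $\mathbb R^d$, and join pairs at distance at most one. If $\mathcal C$ is the component of the origin, put

$$k_d(t)=\mathbb E\big[1/|\mathcal C|\big],\qquad 1/\infty=0.$$

This function is continuous, and it is the limit of (1) for the unit cube (Appendix A).

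### 3.2 Measuring flatness

For integer $d$, define the *flatness defect*

$$\Delta_\mu(x,r)=\min\Big\{1,\ \inf_V\sup_g\Big|\,r^{-d}\!\int g\Big(\frac{z-x}{r}\Big)d\mu(z)-\int_V g\,d\mathcal H^d\Big|\Big\}.$$

Here $V$ ranges over $d$-dimensional linear subspaces, $g$ over 1-Lipschitz functions vanishing outside the unit ball, and $\mathcal H^d$ is Hausdorff measure. A small defect means that the mass near $x$ lies close to a $d$-plane and fills it evenly. This is a version of the coefficient of Tolsa (2009), with density fixed at one. Any other constant density reduces to this case by a change of length unit. Write $\Delta_\mu(r)=\int\Delta_\mu(x,r)\,d\mu(x)$.

A *window* is a range $W=[N^-,N^+]$ of sample sizes. Draw $N\in W$ with $\log N$ uniform, and put

$$\overline K_{\mu,W}(t)=\mathbb E\,K_{\mu,\lceil N\rceil}(t),\qquad \overline\Delta_{\mu,W}=\mathbb E\,\Delta_\mu(N^{-1/d}).$$

Thus $\overline\Delta_{\mu,W}$ is small when $\mu$ is nearly flat at most points and most of the scales that the window resolves.

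### 3.3 Rigidity in any ambient dimension

**Theorem 1 (Rigidity of the edge-length law).** *Let $d>1$ be real, and let $\mu_j$ be arbitrary probability measures on $H$. Let $W_j$ be windows with $N_j^-\to\infty$ and $N_j^+/N_j^-\to\infty$. Suppose $\overline K_{\mu_j,W_j}$ converges to a nonincreasing function $K$ at its continuity points. The following are equivalent.*

*(i) The two ends of $K$ satisfy*

$$K(t)\ge1-\tfrac12\omega t-o(t)\quad(t\to0),\qquad K(t)\le e^{-\omega t}\big(1+O(t^{1-d})\big)\quad(t\to\infty). \tag{2}$$

*(ii) $d$ is an integer and $K=k_d$.*

*(iii) $d$ is an integer and $\overline\Delta_{\mu_j,W_j}\to0$.*

*If $H$ is finite-dimensional, the second inequality in (2) may be weakened to $K(t)\le e^{-\omega t+o(t)}$.*

By Helly's theorem, a limit $K$ always exists along a subsequence. The first inequality in (2) alone implies $K(t)\ge e^{-\omega t}$ for all $t$ (Appendix B.1). Theorem 1 therefore identifies flat geometry as the near-equality case of a universal inequality.

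The proof is in Appendix B. After showing that ball masses are equal, we average local covariance operators over scales. The average turns out to be an orthogonal projection of rank at most $d$. Its range consists of the directions that persist across scales. If the rank were below $d$, many nearby pairs would have almost the same neighbours. Such pairs would be isolated together too often for (2).

Because the measures may vary with $j$, the theorem has a uniform finite-sample form.

**Corollary 1 (Finite windows).** *For each integer $d\ge2$ and each $\varepsilon>0$ there is $\delta=\delta(d,\varepsilon)>0$ with the following property. For every $\mu$ on every separable Hilbert space, and every window with $N^-\ge1/\delta$ and $N^+/N^-\ge1/\delta$,*

$$\|\overline K_{\mu,W}-k_d\|_\infty\le\delta\ \Rightarrow\ \overline\Delta_{\mu,W}\le\varepsilon,\qquad \overline\Delta_{\mu,W}\le\delta\ \Rightarrow\ \|\overline K_{\mu,W}-k_d\|_\infty\le\varepsilon.$$

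In particular, $\mu$ may be the empirical measure of a large fixed cloud, subsampled with replacement. No independence between the tokens that produced the cloud is then needed.

## 4 FINITE AMBIENT DIMENSION

For $\alpha>0$ and a band $I=[a,b]$, the trimmed energy of Anonymous (2026) is

$$S_{\alpha,I}(X_n)=\sum_{i=\lfloor a(n-1)\rfloor+1}^{\lfloor b(n-1)\rfloor}\ell_{(i)}^{\,\alpha}.$$

Let $q_d$ be the quantile function of the law with tail $k_d$. The limiting constant for the unit cube is $C_{\alpha,I}=\int_a^bq_d(u)^{\alpha/d}\,du$.

**Theorem 2 (Converse to trimmed dimension recovery).** *Let $\mu$ be any probability measure on $\mathbb R^D$, let $d\ge2$ be an integer, and fix $\alpha>0$. The following are equivalent.*

*(i) $n^{\alpha/d-1}S_{\alpha,I}(X_n)\to C_{\alpha,I}$ in probability for every band with $0\le a<b<1$.*

*(ii) $K_{\mu,n}\to k_d$ pointwise.*

*(iii) $\Delta_\mu(r)\to0$ as $r\to0$.*

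No averaging over scales remains. The implication (i)⇒(ii) also holds in Hilbert space, where Theorem 1 then gives flatness at most scales.

A rate of convergence places the distribution on actual manifolds.

**Theorem 3 (Rectifiability).** *Let $\mu$ be any probability measure on $\mathbb R^D$ and let $d\ge2$ be an integer. Suppose $\|K_{\mu,n}-k_d\|_\infty=O(n^{-\gamma})$ for some $\gamma>0$. Then $\mu$ is the restriction of $\mathcal H^d$ to a subset of a countable union of $d$-dimensional $C^1$ submanifolds.*

Both proofs are in Appendix C. They use theorems of Preiss (1987), which Theorem 1 does not need.

## 5 WHAT DO THE EDGE LENGTHS LEAVE UNDETERMINED?

For an integer $m\ge2$ and a real $d>m$, the space $\mathbb R^m$ with distance $|u-v|^{m/d}$ embeds isometrically in Hilbert space (Schoenberg, 1938). We call its image a *snowflake*.

**Proposition 1.** *Let $d$ be an integer.*

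*(a) If $d>m\ge2$, every measure on the snowflake has flatness defect bounded below at all points and scales. Yet one such measure has every band estimator converging to $d$. After a dilation, its limiting law satisfies (2) with $O(t^{1-m})$ in place of $O(t^{1-d})$.*

*(b) If $d>m\ge2$, some unbounded probability density on $\mathbb R^d$ and some distribution on the snowflake have the same limit of $K_{\mu,n}$.*

*(c) If $d\ge2$, some distribution on $\mathbb R^{d+1}$ satisfies the conditions of Theorem 2 and gives zero mass to every $d$-dimensional $C^1$ submanifold.*

Part (a) shows that a constant, integer-valued dimension profile does not establish flatness. For $d\ge3$ it also shows that the error term in (2) cannot be relaxed to $O(t^{2-d})$. Part (b) explains the restriction to uniform density. Part (c) shows that Theorem 3 needs some assumption on the rate. The constructions are in Appendix D.

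## 6 CONCLUSION AND LIMITATIONS

The exponents of the trimmed MST energies estimate a dimension. For dimension at least two, their constants decide whether the data are uniformly flat in that dimension at most scales, whatever the ambient space.

Several restrictions remain. The tolerance in Corollary 1 comes from a limiting argument and is not explicit, so we make no claim about budgets of a few hundred tokens. In infinite dimension we prove flatness at most scales and leave open whether it holds at all small scales. We do not treat $d=1$. We also do not know whether a converse holds for nonconstant densities bounded above and below, which Proposition 1(b) does not cover.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system and has not been independently verified.

# Appendix

Constants $c,C>0$ may change between occurrences. In Appendices A and B they depend only on $d$ and on the constants in (2).

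## A THE EUCLIDEAN LAW AND THE POISSON MODEL

### A.1 The two ends of the Euclidean law

Each probability $\mathbb P(|\mathcal C|=i)$ is continuous in $t$, and components larger than $L$ contribute at most $1/L$ to $k_d$. Hence $k_d$ is continuous. The next lemma is essentially known (Penrose, 1991; Alexander, 1993). We prove the form that we use.

**Lemma 1.** *For integer $d\ge2$, we have $k_d(t)\ge1-\omega t/2-Ct^2$ for all $t$. For large $t$, we have $k_d(t)\le e^{-\omega t}(1+Ct^{1-d})$.*

*Proof.* We have $1-k_d(t)\le\frac12\mathbb P(|\mathcal C|\ge2)+\frac12\mathbb P(|\mathcal C|\ge3)$. The first event needs a Poisson point in $B(0,1)$, and the second needs two in $B(0,2)$. This proves the first claim.

For the second claim, $\mathbb P(|\mathcal C|=1)=e^{-\omega t}$. We bound $\mathbb P(2\le|\mathcal C|<\infty)$ according to $\rho=\max_{y\in\mathcal C}|y|$, using a small constant $\delta$ and a large constant $R$.

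*Case $\rho\le\delta$.* Let $y$ be the farthest point of $\mathcal C$. The set $(B(0,1)\cup B(y,1))\setminus B(0,|y|)$ contains no Poisson point. Its volume is at least $\omega+c|y|-\omega|y|^d\ge\omega+c|y|/2$, since $d\ge2$ and $\delta$ is small. By the Mecke formula, this case has probability at most

$$t\int_{\mathbb R^d}e^{-t(\omega+c|y|/2)}\,dy=Ct^{1-d}e^{-\omega t}.$$

*Case $\delta<\rho\le R$.* Let $u,u'$ realize the diameter of $\mathcal C$. Then $\mathcal C$ lies in the slab between them orthogonal to $u'-u$, whose width exceeds $\delta$. The outward open unit half-balls at $u$ and $u'$ contain no Poisson point.

Choose a direction orthogonal to $u'-u$, and let $v\in\mathcal C$ be extreme in that direction. The corresponding open half-ball at $v$ is also empty, and it meets the slab in volume at least $c\delta$. Thus at most three points of $B(0,R)$ determine an empty region of volume at least $\omega+c\delta$. By the Mecke formula, this case has probability at most $C(1+tR^d)^3e^{-t(\omega+c\delta)}$.

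*Case $R<\rho<\infty$.* Tile space by closed cubes of diameter $1/4$. The cubes meeting $\bigcup_{y\in\mathcal C}B(y,1/2)$ form a finite connected set. Its exterior boundary is connected when touching cubes count as adjacent (Timár, 2013).

Every point of a boundary cube is within distance one of $\mathcal C$, and the cube contains no point of $\mathcal C$. The cube is therefore empty. If the boundary has $i$ cubes, then $i\ge cR$ and it lies within distance $Ci$ of the origin. There are at most $C^i$ such sets. This case has probability at most $\sum_{i\ge cR}(Ce^{-ct})^i\le e^{-2\omega t}$ when $R$ and $t$ are large. □

### A.2 Poissonization

Draw $N_j$ from the window $W_j$. Let $\xi=\xi_j$ be $N_j$ times the image of $\mu_j$ under dilation by $N_j^{1/d}$. Draw a *root* $x$ from $\xi$ normalized to mass one. Then $\mathbb E\Delta_\xi(x,r)=\mathbb E\Delta_{\mu_j}(rN_j^{-1/d})$.

Add $x$ to a Poisson process of intensity $\lambda\xi$, and join pairs at distance at most $r$. Let $\mathcal C$ be the component of $x$, with points counted by multiplicity. Put $G_j(\lambda,r)=\mathbb E[1/|\mathcal C|]$.

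Since $N_j^+/N_j^-\to\infty$, we have the following scale invariance.

**(S)** For fixed $s>0$, the laws of $N_j$ and $sN_j$ are at total variation distance $o(1)$.

For an independent sample of size $n$, the expected number of components per point is the mean reciprocal size of the first point's component. It is therefore nonincreasing in both $n$ and the radius. The Poisson sample has size $(1+o(1))\lambda N_j$ in probability. Compare it with the sizes $\lceil(1\pm\varepsilon)\lambda N_j\rceil$, use (S), and let $\varepsilon\to0$. This gives

$$K(t+)\le\liminf_jG_j(\lambda,r)\le\limsup_jG_j(\lambda,r)\le K(t-),\qquad t=\lambda r^d. \tag{3}$$

The same comparison applies to a fixed $\mu$ and deterministic $N_j\to\infty$. It shows that $K_{\mu,n}\to k_d$ if and only if $G_j(\lambda,r)\to k_d(\lambda r^d)$ for all $\lambda,r$ and all such sequences.

### A.3 Flat measures have the Euclidean law

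**Lemma 2.** *Let $d$ be an integer. If $\Delta_\xi(x,R)\to0$ in probability for every $R$, then $G_j(\lambda,r)\to k_d(\lambda r^d)$.*

*Proof.* Discarding the Poisson points outside $B(x,Lr)$ changes $1/|\mathcal C|$ by at most $1/L$. Fix $R>Lr$, and pass to a subsequence along which $\Delta_\xi(x,R)\to0$ almost surely. Identify the approximating planes with $\mathbb R^d$.

On $B(x,Lr)$, the distance to the plane tends to zero in $\xi$-measure, and the projected measures converge weakly to Lebesgue measure. The Poisson configurations therefore converge in law, together with their pairwise distances. In the limit, almost surely no distance equals $r$. Hence the graphs converge in law. Let $L\to\infty$. □

## B PROOF OF THEOREM 1

Lemma 1 gives (ii)⇒(i). Property (S), Lemma 2 and (3) give (iii)⇒(ii). We now assume (i) and prove (iii). It suffices to do so along a further subsequence of any subsequence, so we pass to subsequences freely.

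Fubini's theorem gives the mass transport identity

$$\mathbb E\int f(\xi,x,y)\,d\xi(y)=\mathbb E\int f(\xi,y,x)\,d\xi(y),\qquad f\ge0. \tag{4}$$

### B.1 Ball masses are asymptotically equal

**Lemma 3.** *For every $r>0$, $\xi(B(x,r))\to\omega r^d$ in probability.*

*Proof.* Let $m\in[0,\infty]$ be a subsequential limit in law of $\xi(B(x,r))$. The root is isolated with conditional probability $e^{-\lambda\xi(B(x,r))}$. Otherwise $1/|\mathcal C|\le1/2$. By (3), with $t=\lambda r^d$,

$$\mathbb E(1-e^{-\lambda m})\le2\big(1-K(t+)\big),\qquad \mathbb Ee^{-\lambda m}\le K(t-).$$

Divide the first inequality by $\lambda$ and let $\lambda\to0$. The first condition in (2) gives $\mathbb Em\le\omega r^d$.

As $\lambda\to\infty$, the second inequality gives $\mathbb Ee^{-\lambda m}\le e^{-\lambda\omega r^d+o(\lambda)}$. Hence $m\ge\omega r^d$ almost surely. Together the two bounds give $m=\omega r^d$. □

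Jensen's inequality and $\mathbb Em\le\omega r^d$ also give the bound $K(t)\ge e^{-\omega t}$ stated in Section 3.3.

### B.2 Removing exceptional mass

Ball masses are monotone in the radius. By Lemma 3, there are therefore $R_j\to\infty$ such that, with probability tending to one, $x$ lies in

$$\Omega=\{y:\ \xi(B(y,r))\le2\omega r^d\ \text{ for all } r\in[1/R_j,R_j]\}.$$

A ball of radius $r$ that meets $\Omega$ lies in a ball of radius $2r$ centred in $\Omega$. So, by (4),

$$\mathbb E\big[1_\Omega(x)\,\xi(B(x,R)\setminus\Omega)\big]=\mathbb E\big[1_{\Omega^c}(x)\,\xi(B(x,R)\cap\Omega)\big]\le CR^d\,\mathbb P(x\notin\Omega)\to0.$$

Replace $\xi$ by its restriction to $\Omega$, and condition on $x\in\Omega$. The mass removed from any fixed ball about the root tends to zero in probability. Hence Lemma 3 is preserved, and flatness defects change by $o(1)$ in probability. The truncation used in Lemma 2 shows that (3) is preserved. Identity (4) still holds.

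We have gained a deterministic bound. For each fixed $r$ and all large $j$,

$$\xi(B(z,r))\le Cr^d\qquad\text{for every } z\in H. \tag{5}$$

Call a bounded quantity $e(x)$, which may depend on $j$ and $\xi$, *negligible* if $\mathbb E\|e(x)\|\to0$. Call a bounded quantity $e(x,y)$ negligible if $\mathbb E\int_{B(x,R)}\|e(x,y)\|\,d\xi(y)\to0$ for every $R$. By (4) and (5), if $e(x)$ is negligible, so is $(x,y)\mapsto e(y)$.

We write $\approx$ for equality up to a negligible term. Operators carry the Hilbert–Schmidt norm, and we put $[\![e]\!]=\limsup_j(\mathbb E\|e(x)\|^2)^{1/2}$.

### B.3 Local moments

Let $\varphi(s)=c_0(1-s)_+^4$, $\psi=-\varphi'$ and $\chi=\varphi''$. Choose $c_0$ so that $\int_0^\infty\psi(s^2)\,d(\omega s^d)=1$. Integration by parts then gives $2\int_0^\infty s^2\chi(s^2)\,d(\omega s^d)=d$.

For $h\in\mathbb Z$, put $r_h=2^{-h}$ and $u=(z-x)/r_h$. Define

$$\Phi_h(x)=r_h^{-d}\!\int\varphi(|u|^2)\,d\xi(z),\qquad p_h(x)=r_h^{-d}\!\int\psi(|u|^2)\,d\xi(z),$$

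$$b_h(x)=r_h^{-d}\!\int u\,\psi(|u|^2)\,d\xi(z),\qquad Q_h(x)=2r_h^{-d}\!\int u\otimes u\,\chi(|u|^2)\,d\xi(z).$$

By (5), these are bounded by $C$, and $Q_h$ is positive semidefinite with trace at most $C$. Radial integrals are determined by ball masses. Lemma 3 therefore gives

$$\Phi_h\approx\text{a constant},\qquad p_h\approx1,\qquad\operatorname{tr}Q_h\approx d. \tag{6}$$

For $y=x+r_hv$ with $|v|\le1$, Taylor's theorem and (5) give

$$\Phi_h(y)-\Phi_h(x)=2\langle b_h(x),v\rangle+O(|v|^2), \tag{7}$$

$$b_h(y)-b_h(x)=Q_h(x)v-p_h(x)v+O(|v|^2), \tag{8}$$

$$\|Q_h(y)-Q_h(x)\|\le C|v|. \tag{9}$$

The constants do not depend on the dimension of $H$.

### B.4 The scale average is a projection

For a finite interval $J\subset\mathbb Z$, let $M_J=|J|^{-1}\sum_{h\in J}Q_h$.

**Lemma 4.** *Along a subsequence, there are positive semidefinite operators $M(x)$ of bounded trace and numbers $\varepsilon_L\to0$ such that $[\![M_J-M]\!]\le\varepsilon_{|J|}$ for every $J$. Moreover, $M(y)\approx M(x)$.*

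*Proof.* Pass to a subsequence along which every $\mathbb E\operatorname{tr}(Q_hQ_{h'})$ converges. Before the restriction in B.2, increasing all indices by one amounts to replacing $N_j$ by $2^dN_j$. The restriction changes each $Q_h$ by $o(1)$ in probability and makes it bounded. By (S), the limits therefore depend only on $h-h'$.

These limits form a positive definite sequence. By Herglotz's theorem they equal $\int e^{i(h-h')\theta}\,d\sigma(\theta)$ for a finite measure $\sigma$ on the circle. Let $D_J(\theta)=|J|^{-1}\sum_{h\in J}e^{ih\theta}$. The number

$$\varepsilon_{|J|}=\|D_J-1_{\{0\}}\|_{L^2(\sigma)}$$

depends only on $|J|$, and it tends to zero by dominated convergence. Consequently,

$$[\![M_J-M_{J'}]\!]=\|D_J-D_{J'}\|_{L^2(\sigma)}\le\varepsilon_{|J|}+\varepsilon_{|J'|}.$$

Take $M=M_{[1,L_j]}$, with $L_j\to\infty$ sufficiently slowly. A diagonal argument gives the first claim.

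For the second claim, take $J=(-2L,-L]$. By (9), $M_J$ varies by at most $CR2^{-L}$ on $B(x,R)$. Using (4) and (5) to control $M-M_J$ at $y$, we get

$$\limsup_j\mathbb E\int_{B(x,R)}\|M(y)-M(x)\|\,d\xi(y)\le CR^d\big(\varepsilon_L+R2^{-L}\big).$$

Let $L\to\infty$. □

Thus $M$ can be computed from coarse scales, which makes it locally constant. It can equally be computed from fine scales, and we use that next.

**Lemma 5.** *There is an orthogonal projection $\Pi(x)$ of bounded rank with $M\approx\Pi$ and $\Pi Q_h\Pi\approx\Pi$ for every $h$.*

*Proof.* Fix $\ell>h$ and put $\rho=2^{h-\ell}$. Write points of $B(x,r_\ell)$ as $y=x+r_\ell w$, so that $v=\rho w$ in (7) and (8).

By (6) and (7), $\langle b_h(x),w\rangle$ equals $O(\rho)$ plus a negligible term. Square this and integrate against $2r_\ell^{-d}\chi(|w|^2)\,d\xi(y)$. We obtain

$$\limsup_j\mathbb E\langle Q_\ell b_h,b_h\rangle\le C\rho^2.$$

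Average over $\ell\in(h,h+L]$ and let $L\to\infty$. Lemma 4 gives $\langle Mb_h,b_h\rangle\approx0$. Since $M$ is bounded and positive semidefinite, $Mb_h\approx0$.

Because $M(y)\approx M(x)$, we also have $M(x)b_h(y)\approx0$. Apply $M(x)$ to (8) and divide by $\rho$. This shows that $M(Q_h-\mathrm{Id})w$ equals $O(\rho)$ plus a negligible term. Tensoring with $w$ and integrating as before gives

$$[\![M(Q_h-\mathrm{Id})Q_\ell]\!]\le C\rho.$$

Averaging over $\ell$ yields

$$M(Q_h-\mathrm{Id})M\approx0. \tag{10}$$

Averaging (10) over longer and longer intervals of $h$ yields $M^3\approx M^2$.

Let $\Pi$ be the spectral projection of $M$ for $[1/2,\infty)$. Its rank is at most $2\operatorname{tr}M$. For an eigenvalue $s$ of $M$, let $e(s)=\operatorname{dist}(s,\{0,1\})$. Since $M^3\approx M^2$, we have $\max_se(s)\to0$ in probability. Since $e(s)\le s$,

$$\|M-\Pi\|^2=\sum_se(s)^2\le\operatorname{tr}M\cdot\max_se(s).$$

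Thus $M\approx\Pi$, and (10) gives the last claim. □

As the rank is bounded, we may take traces in Lemma 5. With $\Pi^\perp=\mathrm{Id}-\Pi$, equation (6) gives

$$\operatorname{rank}\Pi+\operatorname{tr}(\Pi^\perp Q_h\Pi^\perp)\approx d. \tag{11}$$

If $H$ is finite-dimensional, the trace is continuous in our norm. Then $\operatorname{rank}\Pi\approx\operatorname{tr}M\approx d$, and the next subsection can be skipped. Only the weaker tail bound $K(t)\le e^{-\omega t+o(t)}$ has been used so far.

### B.5 Isolated pairs force full rank

Write $|v|_x=\langle Q_0(x)v,v\rangle^{1/2}$. This seminorm is at most $C|v|$. It measures how much a displacement $v$ changes the distances from $x$ to the surrounding mass.

**Lemma 6.** *For all sufficiently small $s>0$,*

$$\limsup_j\mathbb E\,\xi\{y:\ |y-x|^2\le s,\ |y-x|_x\le s\}\le Cs^d.$$

*Proof.* Let $V_r(x,y)=\xi(B(y,r)\setminus B(x,r))$. Keeping only components of sizes one and two, the Mecke formula gives

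$$G_j(\lambda,r)\ge\mathbb E\Big[e^{-\lambda\xi(B(x,r))}\Big(1+\frac\lambda2\int_{B(x,r)}e^{-\lambda V_r(x,y)}\,d\xi(y)\Big)\Big].$$

By Lemma 3 and (5), the first factor may be replaced by $e^{-\lambda\omega r^d}$ at a cost of $o(1)$. Compare with (3) and the second condition in (2). For $r\in[1/4,1/2]$ and large $\lambda$, we obtain

$$\limsup_j\mathbb E\,\xi\{y\in B(x,r):\ V_r(x,y)\le1/\lambda\}\le C\lambda^{-d}. \tag{12}$$

Now let $y$ lie in the set of the lemma, with $s\le1/16$. A point $z$ contributes to $V_r(x,y)$ only when $|z-y|\le r<|z-x|$. Hence, by Cauchy–Schwarz and (5),

$$\int_{1/4}^{1/2}V_r(x,y)\,dr\le2\int_{B(x,3/4)}\big||z-x|^2-|z-y|^2\big|\,d\xi(z)\le C\big(|y-x|_x+|y-x|^2\big)\le C_1s.$$

So $V_r(x,y)\le8C_1s$ for a set of radii of measure at least $1/8$. Take $\lambda=1/(8C_1s)$ and integrate (12) over $r$. The reverse Fatou lemma applies by (5) and gives the claim. □

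**Lemma 7.** *Let $d'$ be the largest integer strictly below $d$. Then $\mathbb P(\operatorname{rank}\Pi\le d')\to0$.*

*Proof.* Suppose this probability is at least $\eta>0$ along a subsequence. Fix $A\ge1$. For $r=r_\ell$, define the fibre

$$T_\ell(x)=\{y\in B(x,r/2):\ |\Pi(x)(y-x)|\le r/A\}.$$

We bound its expected mass from both sides.

*Lower bound.* Call $x$ *thin* if $\operatorname{rank}\Pi(x)\le d'$ and $\xi(T_\ell(x))\le\theta r^d$. Fix a point $z$, and consider the thin points $x\in B(z,r/4)$ with $\|\Pi(x)-\Pi(z)\|\le1/(2A)$. If there is one, then $\operatorname{rank}\Pi(z)\le d'$, because projections at distance below one have equal rank.

Partition $B(z,r/4)$ into at most $CA^{d'}$ cells whose images under $\Pi(z)$ have diameter at most $r/(2A)$. A cell containing such an $x$ is contained in $T_\ell(x)$, so it has mass at most $\theta r^d$. These thin points therefore have total mass at most $CA^{d'}\theta r^d$.

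Exchange $x$ and $z$ by (4). Lemma 3 and $\Pi(z)\approx\Pi(x)$ give

$$\mathbb P(x\text{ is thin})\,\omega(r/4)^d\le CA^{d'}\theta r^d+o(1).$$

With $\theta=c\eta A^{-d'}$, the root is thin with probability at most $\eta/2+o(1)$. Hence

$$\mathbb E\,\xi(T_\ell(x))\ge c\eta^2A^{-d'}r^d-o(1). \tag{13}$$

*Upper bound.* Put $e_\ell=\mathbb E\operatorname{tr}(\Pi^\perp Q_0\Pi^\perp Q_\ell)$. By Markov's inequality, the points $y\in B(x,r/2)$ with $|\Pi^\perp(y-x)|_x>r/A$ have expected mass at most $CA^2e_\ell r^d$.

Every other point of $T_\ell(x)$ satisfies $|y-x|_x\le s$, where $s=Cr/A$. For large $\ell$ it also satisfies $|y-x|^2\le s$. By Lemma 6, these points have expected mass at most $C(r/A)^d+o(1)$. Comparing with (13) gives

$$c\eta^2A^{-d'}\le CA^{-d}+CA^2e_\ell+o(1).$$

Average over $\ell\in J=[L,2L)$. Since $\Pi^\perp\Pi=0$, the average of $e_\ell$ is

$$\mathbb E\operatorname{tr}\big(\Pi^\perp Q_0\Pi^\perp(M_J-\Pi)\big)\le C\varepsilon_L+o(1).$$

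Let $j\to\infty$ and then $L\to\infty$. We obtain $c\eta^2\le CA^{d'-d}$, which is false for large $A$. □

### B.6 Completion of the proof

By Lemma 7 and (11), $d$ is an integer and $\operatorname{rank}\Pi=d$ with probability tending to one. Taking $h=-3$ in (11) then gives

$$\int_{B(x,4)}|\Pi^\perp(z-x)|^2\,d\xi(z)\to0 \tag{14}$$

in probability. By Lemma 3 and (4), the following also hold in probability for all rational $r,R>0$:

$$\xi(B(x,r))\to\omega r^d,\qquad\int_{B(x,R)}\big|\xi(B(y,r))-\omega r^d\big|\,d\xi(y)\to0. \tag{15}$$

Pass to a subsequence along which all these statements hold almost surely, and fix such an outcome. Identify the range of $\Pi$ with $\mathbb R^d$. Let $\nu$ be any weak limit of the images of $\xi|_{B(x,4)}$ under $z\mapsto\Pi(z-x)$.

Take $u\in\operatorname{supp}\nu$ with $|u|<2$, and a rational $r<2$. By (14) and (15), there are points $y_j$ with

$$\Pi(y_j-x)\to u,\qquad\Pi^\perp(y_j-x)\to0,\qquad\xi(B(y_j,r))\to\omega r^d.$$

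Hence $\omega r^d$ lies between the $\nu$-masses of the open and closed balls of radius $r$ about $u$. Varying $r$ gives $\nu(B(u,r))=\omega r^d$ for all $r<2$. The same argument applies at $u=0$.

By differentiation of measures, inside the open ball of radius two $\nu$ is Lebesgue measure restricted to $\operatorname{supp}\nu$. The identity at $u=0$ shows that this support has full measure there. So $\nu$ is Lebesgue measure on that ball.

Weak convergence is uniform over 1-Lipschitz functions vanishing outside the unit ball, and (14) controls the error made by projecting. Thus $\Delta_\xi(x,1)\to0$. Bounded convergence gives (iii). □

**Proof of Corollary 1.** Every separable Hilbert space embeds isometrically in $\ell^2$. If either implication failed for all $\delta=1/j$, the counterexamples would contradict Theorem 1 along a subsequence. Here we use that pointwise convergence of nonincreasing $[0,1]$-valued functions to $k_d$ is uniform, because $k_d$ is continuous and decreases from one to zero. □

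## C PROOFS IN FINITE AMBIENT DIMENSION

A Radon measure $\zeta$ on $\mathbb R^D$ is *$d$-uniform* if $0\in\operatorname{supp}\zeta$ and $\zeta(B(y,r))=\omega r^d$ for all $y\in\operatorname{supp}\zeta$ and $r>0$. It is *flat* if it equals $\mathcal H^d$ on a $d$-plane. We use two results of Preiss (1987); see also De Lellis (2008).

**(P1)** If $\zeta$ is $d$-uniform, then $R^{-d}\zeta(R\,\cdot)$ converges vaguely as $R\to\infty$. If the limit is flat, then $\zeta$ is flat.

**(P2)** If $\mu(B(x,r))/(\omega r^d)\to1$ for $\mu$-almost every $x\in\mathbb R^D$, then $\mu$ is $\mathcal H^d$ restricted to a subset of a countable union of $d$-dimensional $C^1$ submanifolds.

### C.1 Proof of Theorem 2

*(i)⇒(ii).* The quantity $n^{\alpha/d}\ell_{(\lceil u(n-1)\rceil)}^\alpha$ lies between the averages of $n^{\alpha/d}\ell_{(i)}^\alpha$ over narrow bands on either side of $u$. It therefore converges in probability to $q_d(u)^{\alpha/d}$ at each continuity point of $q_d$. So the empirical law of $n\ell_{(i)}^d$ converges weakly in probability to the law with tail $k_d$. Taking expectations gives (ii).

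*(ii)⇒(i).* A new point joins at most $3^D$ components of a threshold graph, by packing a ball with representatives of those components. The Efron–Stein inequality shows that the number of components per point has variance $O(1/n)$. The empirical laws therefore converge weakly in probability. Their quantiles below $b<1$ are bounded in probability, and integrating them gives (i).

*(iii)⇒(ii).* Apply Lemma 2 with deterministic $N_j$, as in Appendix A.2.

*(ii)⇒(iii).* Theorem 1 applies to every admissible sequence of windows. Hence

$$\lim_{T\to\infty}\ \limsup_{r\to0}\ \frac1T\int_0^T\Delta_\mu(e^sr)\,ds=0. \tag{16}$$

Take any $\rho_j\to0$ and form $\xi_j$ with deterministic $N_j=\rho_j^{-d}$. Sections B.1 and B.2 use only (3) and (4), so they apply, and (15) holds. The measures $\xi_j$, translated to put the root at the origin, are tight in the vague topology.

Let $\zeta$ be a subsequential limit in law. Use a Skorokhod representation that includes the quantities in (15). The argument with the points $y_j$ in B.6 then shows that $\zeta$ is almost surely $d$-uniform.

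On $\mathbb R^D$, the defect at a fixed centre and radius is continuous under vague convergence. So (16) gives

$$\frac1T\int_0^T\mathbb E\,\Delta_\zeta(0,e^s)\,ds\to0\qquad(T\to\infty).$$

By (P1), $\Delta_\zeta(0,R)\to\Delta_{\zeta_\infty}(0,1)$, where $\zeta_\infty$ is the limit at infinity. Thus $\Delta_{\zeta_\infty}(0,1)=0$ almost surely. Since $\zeta_\infty$ is invariant under the rescaling in (P1), it is flat. By (P1), so is $\zeta$. Therefore $\Delta_\mu(\rho_j)\to\mathbb E\Delta_\zeta(0,1)=0$ along the subsequence, which proves (iii). □

### C.2 Proof of Theorem 3

We may assume $\gamma\le1$. Fix a small $r$, draw $x$ from $\mu$, and put $m=\mu(B(x,r))/r^d$. Uniformly in $p\in[0,1]$, we have $|(1-p)^{n-1}-e^{-np}|\le C/n$. For $t=nr^d$, the isolated-point argument of Lemma 3 and Lemma 1 give

$$\mathbb E(1-e^{-tm})\le\omega t+Ct^2+Cn^{-\gamma},\qquad\mathbb Ee^{-tm}\le k_d(t)+Cn^{-\gamma}. \tag{17}$$

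Put $\beta=\gamma d/3$, and choose the sample sizes

$$n_0=\lceil r^{\beta-d}\rceil,\qquad n_1=\Big\lceil\frac{\beta}{2\omega}\,r^{-d}\log\frac1r\Big\rceil,\qquad t_i=n_ir^d.$$

Then $t_0\asymp r^\beta$, $n_1^{-\gamma}\le n_0^{-\gamma}\le Ct_0^2$, and $e^{\omega t_1}\asymp r^{-\beta/2}$.

Let $\widetilde m=(1-e^{-t_0m})/t_0$. The first inequality in (17) gives $\mathbb E\widetilde m\le\omega+Ct_0$. If $m\le3\omega$, then $0\le m-\widetilde m\le Ct_0$. If $m>3\omega$, then $\widetilde m\ge2\omega$. The second inequality in (17) therefore gives

$$\mathbb Ee^{-t_1\widetilde m}\le k_d(t_1)+Ct_0t_1+e^{-2\omega t_1}\le e^{-\omega t_1}\big(1+Ct_1^{1-d}\big).$$

For $Y=t_1(\widetilde m-\omega)$, the two bounds yield

$$\mathbb E(e^{-Y}-1+Y)\le Ct_1^{1-d}.$$

The function $e^{-y}-1+y$ is nonnegative, and it is at least $|y|/2$ when $|y|\ge2$. For fixed $\varepsilon>0$ and small $r$, the event $|m-\omega|>2\varepsilon$ implies $|Y|>\varepsilon t_1$. Hence

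$$\mu\big\{x:\ |\mu(B(x,r))/r^d-\omega|>2\varepsilon\big\}\le\frac{C}{\varepsilon\,(\log(1/r))^{d}}.$$

Since $d\ge2$, this is summable along $r=(1+\varepsilon)^{-i}$. Apply the Borel–Cantelli lemma, interpolate between radii by monotonicity, and let $\varepsilon\to0$ along a sequence. We obtain $\mu(B(x,r))/r^d\to\omega$ almost everywhere. Now (P2) finishes the proof. □

## D PROOF OF PROPOSITION 1

**(a)** Put $\theta=m/d<1$. Any three points of the snowflake satisfy

$$|x-z|\le2^\theta\max\{|x-y|,|y-z|\}.$$

A measure with sufficiently small defect has support points close to an equally spaced collinear triple, which violates this inequality. So the defect is bounded below, also after any dilation.

Take the image of the uniform law on $[0,1]^m$. Its MST is the Euclidean MST with every length raised to the power $\theta$, so $K_{\mu,n}\to k_m$. Its $\alpha$-energies are the Euclidean $\alpha\theta$-energies. By Theorem 1 of Anonymous (2026), each band energy divided by $n^{1-\alpha\theta/m}=n^{1-\alpha/d}$ converges in probability to a positive constant. Every band estimator on a proportional grid therefore converges to $d$.

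Lemma 1 in dimension $m$ gives the two inequalities. A dilation replaces the volume of the unit $m$-ball in them by $\omega$.

**(b)** Let $Z_m$ and $Z_d$ be independent, with tails $k_m$ and $k_d$. They are positive and integrable by Lemma 1.

Let $Z$ be any positive integrable variable, with quantile function $q$. Let $X$ have first coordinate $\int_0^Uq(u)\,du$, with $U$ uniform on $[0,1]$, and let its other coordinates be independent and uniform on $[0,1]$. Its density $f$ satisfies $1/f(X)=q(U)$, which has the law of $Z$.

Now consider a density $f$ on $\mathbb R^i$. At each Lebesgue point $x$, the rescaled measure converges locally to $f(x)$ times Lebesgue measure. The argument of Appendix A shows that (1), with exponent $i$, converges to $\mathbb E\,k_i(tf(X))$.

Choose $f$ on $\mathbb R^d$ with $1/f(X)$ distributed as $Z_m$. Choose $g$ on $\mathbb R^m$ with $1/g(X)$ distributed as $Z_d$, and map it to the snowflake. Both distributions have the limit $\mathbb P(Z_mZ_d>t)$.

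**(c)** Put $s_k=2^{-k^2}$ and

$$w(t)=\sum_{k\ge3}\frac{s_k}{k}\big(\lfloor t/s_k\rfloor\bmod2\big).$$

Let $\mu$ be the law of $(U,w(U_1))$, with $U$ uniform on $[0,1]^d$.

Suppose $s_{k+1}/\sqrt{k+1}<r\le s_k/\sqrt k$. Outside an event of probability $O(k^{-1/2})$, the ball $B(U,r)$ lies in the cube and the terms of index at most $k$ are constant on it. The remaining terms sum to at most $2r/\sqrt{k+1}$. Hence $\Delta_\mu(r)\to0$, and $\mu(B(x,r))/(\omega r^d)\to1$ in probability. In particular, this ratio has upper limit at least one almost everywhere.

Let $E_k$ be the event that binary digit $k^2$ of $U_1$ is one and the next $\lceil\log_2(8k)\rceil$ digits are zero. These events involve disjoint sets of digits, and $\mathbb P(E_k)\ge1/(32k)$. Almost surely, infinitely many occur.

On $E_k$, take $r=s_k/(4k)$. Then $U_1$ lies within $r/2$ of an odd multiple of $s_k$, across which the height changes by more than $r$. The ball $B(x,r)$ therefore misses a cap, and its mass is at most $(1-c)\omega r^d$.

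So the $d$-dimensional density of $\mu$ fails to exist almost everywhere. Since $\mu$ projects to Lebesgue measure, it is absolutely continuous with respect to $\mathcal H^d$. Its density thus exists at $\mu$-almost every point of any $d$-dimensional $C^1$ submanifold. Every such submanifold must have mass zero. □
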